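\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[height=7.8in,width=5.8in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Iterative Solutions of Guessing Games \\ with Three or More Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a guessing game, a random target ranks the players' guesses and the best guess takes the pot. Mendes and Morrison proposed a fixed-step iteration for finding a symmetric equilibrium and left its convergence open. We prove that, with $n\ge3$ players and a small enough step, it approaches the set of symmetric equilibria in every finite guessing game. For the ``Price Is Right'' and ``Closest Wins'' games with a uniform target on $N$ points, an explicit step of order $1/N$ works, and the iterates tend to the equilibrium of the continuous game as $N$ and the number of iterations grow. We also study the rule in which a fraction $\eta$ of a population copies the winner in each round. Every positive $\eta\le 1-\frac1{n-1}-\frac1n$ works in every guessing game, finite or not, provided some symmetric equilibrium has finite relative entropy with respect to the starting strategy. Every $\eta>1-\frac1{n-1}$ fails in some finite game.
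\end{abstract}

\section{Introduction and Background.}

An office runs a pool on the weight of a colleague's baby. A newspaper offers a prize for the best forecast of next year's inflation. In contests like these it is not enough to be accurate, since a good guess must also keep its distance from the other guesses. The right balance is hard to calculate. Can it be found by starting with any strategy and repeatedly shifting weight toward the guesses that do well?

Mendes and Morrison \cite{MM} studied two such contests with a target in $[0,1]$. In ``The Price Is Right'' the best guess is the largest one that does not exceed the target, and in ``The Closest Wins'' it is the nearest one. They computed strategies for up to three players in the first game and up to four in the second, by calculations that quickly become unmanageable. They also described a numerical method that makes sense for any number $n$ of players. Allow only $N$ guesses, let $v_i(p)$ be the payoff to guess $i$ when all opponents use the probability vector $p$, fix $\varepsilon>0$, and repeatedly replace $p$ by
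\begin{equation}
\label{iteration}
p'=\frac{p+\varepsilon\, v(p)_+}{1+\varepsilon\sum_i v_i(p)_+}.
\end{equation}
The subscript $+$ denotes the positive part. Their experiment with $n=3$, $N=50$, and $\varepsilon=0.001$ gave good results. They reported that large steps fail, and they left convergence unproved.

We prove convergence for every $n\ge3$ and every starting point. In any finite guessing game, if $\varepsilon$ is small enough for that game, then no guess earns more than $3/(\varepsilon t)$ after $t$ iterations. For the two games of \cite{MM} we give explicit admissible steps of order $1/N$, and these cover the experiment just mentioned. With such a step the iterates tend to the optimal strategy on $[0,1]$ as $N$ and $t$ tend to infinity in any manner. Finally, weighting each adjustment by the current probability of the guess gives a rule whose admissible step depends only on $n$. For that rule we determine the best step that is safe in all games to within $1/n$.

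The closest earlier work is of three kinds. First, ``The Closest Wins'' is Hotelling's location game, whose symmetric equilibria were studied by Shaked \cite{Shaked}, Osborne and Pitchik \cite{OP}, and Ewerhart \cite{Ewerhart}. Second, \eqref{iteration} is a form of Nash's map \cite{Nash} and a discrete version of the differential equation of Brown and von Neumann \cite{BvN}. Hofbauer and Sandholm \cite{HS} proved that this differential equation approaches equilibrium in monotone games, and we use the same Lyapunov function. Monotonicity is not enough when the step is fixed, as an example in section \ref{finite} shows. Third, finite guessing games appear in social choice as stable lotteries \cite{CRTW} and in machine learning as the alignment games of Cai and Zheng \cite{CZ}. The convexity behind Theorem \ref{compare} is familiar there. Cai and Zheng give guarantees for no-regret play, and they obtain convergent iterates from a two-player convex--concave reformulation. Our concern is with the unmodified adjustment rules and with steps that remain admissible as the game grows. A contrast between two and three competitors was found for a different process, an urn model on tournaments, by Laslier and Laslier \cite{LL}.

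Section \ref{finite} treats general finite games, sections \ref{pir} and \ref{closest} treat the two games of \cite{MM}, and section \ref{approx} passes to the interval. Section \ref{copy} is about the weighted rule. In the rest of this section we fix our terms and prove two theorems that are used throughout.

\begin{definition}
A \emph{guessing game} consists of a measurable space $X$ of guesses, a random target $r$, and a measurable real score $\sigma(r,x)$. Each of $n$ players stakes $1$, and those whose guesses have the highest score share the pot. A \emph{strategy} is a probability measure $\mu$ on $X$. We write $v_\mu(x)$ for the expected net payoff to the guess $x$ against $n-1$ opponents drawing independently from $\mu$. The strategy is \emph{optimal} if $v_\mu(x)\le0$ for all $x$.
\end{definition}

In ``The Price Is Right'' the score is $x$ if $x\le r$ and $-1$ otherwise. In ``The Closest Wins'' it is $-|x-r|$. Since $\int v_\mu\,d\mu=0$, a strategy is optimal exactly when it gives a symmetric Nash equilibrium, and one exists when $X$ is finite \cite{Nash}. (Definition 1.1 of \cite{MM} asks for more, namely a guarantee against arbitrary opponents. This is not available in general: in ``The Closest Wins,'' opponents at $1/4$ and $3/4$ hold a third player to a quarter of the pot.) We assume $n\ge3$ unless we say otherwise.

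Expected payoffs do not change if each guess receives an independent uniform label $\theta\in[0,1]$ and ties go to the larger label. The \emph{rank} of a labelled guess is
\[
S_\mu(r,x,\theta)=\mu\{x':\sigma(r,x')<\sigma(r,x)\}+\theta\,\mu\{x':\sigma(r,x')=\sigma(r,x)\}.
\]
This is linear in $\mu$, and we use it for signed measures too. Averaging over $r$ and $\theta$ gives
\[
1+v_\mu(x)=n\,\E\, S_\mu(r,x,\theta)^{n-1}.
\]
We compare two strategies through their distributions of scores, putting
\[
\kappa_r=\sup_\tau\big|(\mu-\nu)\{x:\sigma(r,x)\le\tau\}\big|,\qquad \rho(\mu,\nu)=\E\,\kappa_r .
\]
Since $|S_\mu-S_\nu|\le\kappa_r$, we have
\begin{equation}
\label{lip}
|v_\mu(x)-v_\nu(x)|\le n(n-1)\rho(\mu,\nu)\quad\text{for all }x.
\end{equation}

When $X$ is finite we identify the target with the ranking that it induces, so that there are finitely many targets, each of positive probability. The guesses with a common score form a \emph{tier}. If $d$ has total mass zero, then as $(x,\theta)$ climbs through the tiers, $S_d$ moves continuously from $0$ to $0$. On a tier $Z$ it is affine in $\theta$ with slope $d(Z)$.

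Now fix $r$ and draw $x$ from $\nu$. Then $s=S_\nu$ is uniform on $[0,1]$. Both ranks are nondecreasing in the order on labelled guesses, so $S_\mu=F_r(s)$ almost surely, where $F_r:[0,1]\to[0,1]$ is the nondecreasing quantile function of $S_\mu$. Put
\[
D(\nu,\mu)=\E\int_0^1s^{n-3}(F_r(s)-s)^2\,ds .
\]

\begin{theorem}
\label{compare}
For all strategies $\mu$ and $\nu$,
\begin{gather}
-\int v_\nu\,d\mu=n(n-1)\,\E\int_0^1s^{n-2}(F_r(s)-s)\,ds, \label{linear}\\
\int v_\mu\,d\nu+\int v_\nu\,d\mu\ \ge\ D(\nu,\mu)\ \ge\ \big(\rho(\mu,\nu)/3\big)^n. \label{mono}
\end{gather}
If $X$ is finite, then also $\max_r\kappa_r^2\le C\,D(\nu,\mu)$, where $C$ depends only on the game and on $\nu$.
\end{theorem}

\begin{proof}
The best of $n-1$ guesses from $\nu$ has a rank $s$ with density $(n-1)s^{n-2}$, and it beats a guess from $\mu$ with probability $F_r(s)$. Hence $1+\int v_\nu\,d\mu=n-n(n-1)\E\int s^{n-2}F_r\,ds$, which is \eqref{linear}. Also $\int v_\mu\,d\nu=n\E\int(F_r^{n-1}-s^{n-1})\,ds$. The first inequality in \eqref{mono} now follows from
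\[
F^{n-1}-s^{n-1}-(n-1)s^{n-2}(F-s)=(F-s)^2\sum_{j=0}^{n-3}(n-2-j)F^js^{n-3-j}.
\]

For the second, fix $r$ and $\tau$, and let $s_0$ and $s_1$ be the masses that $\nu$ and $\mu$ give to $\{\sigma\le\tau\}$. Almost everywhere, $F_r(s)\le s_1$ for $s<s_0$ and $F_r(s)\ge s_1$ for $s>s_0$. So on the middle third of the interval between $s_0$ and $s_1$, both $s$ and $|F_r(s)-s|$ are at least $|s_0-s_1|/3$. The integral defining $D$ is therefore at least $(\kappa_r/3)^n$, and Jensen's inequality finishes the proof of \eqref{mono}.

Let $X$ be finite. A tier $Z$ with $\nu(Z)>0$ contributes at least $\nu(Z)^{n-2}\int_0^1\theta^{n-3}S_{\mu-\nu}^2\,d\theta$ to that integral. All norms on affine functions are equivalent, so $S_{\mu-\nu}^2\le CD$ on $Z$. Along a maximal run of tiers of $\nu$-mass zero, $S_{\mu-\nu}$ is nondecreasing, so the bound extends to these tiers as well.
\end{proof}

In particular, any two optimal strategies have $\rho=0$. So a finite game has only one optimal strategy if some target produces no ties.

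For finite $X$ we write strategies as vectors $p$, write $v(p)$ for $v_p$, and use $|\cdot|$ for the Euclidean norm. The second theorem describes the derivative of $v$ by holding $n-2$ of the players fixed.

\begin{theorem}
\label{derivative}
Let $X$ be finite, let $J$ be the derivative of $v$ at $p$, and let $\sum_id_i=0$. Put $h=S_d$, and let $Y$ be the best of $n-2$ labelled guesses drawn independently from $p$. Then
\[
(Jd)_i=n(n-1)\,\E\big[\mathbf 1\{(i,\theta)\text{ beats }Y\}\,h(r,i,\theta)\big],
\qquad
-\langle d,Jd\rangle=\frac{n(n-1)}2\,\E\,h(r,Y)^2 .
\]
\end{theorem}

\begin{proof}
Differentiating gives $(Jd)_i=n(n-1)\E[S_p^{n-2}h]$, and $S_p^{n-2}$ is the probability of beating $Y$. Multiply by $d_i$ and sum over $i$. For fixed $r$ and $Y$ the result is $n(n-1)\int h\,dh$, taken from $Y$ to the top of the ranking. Since $h$ vanishes at the top, the integral equals $-h(r,Y)^2/2$.
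\end{proof}

\section{Finite Games.}
\label{finite}

In this section we follow the size of the profitable deviations through one step of \eqref{iteration}. Write $v=v(p)$ and
\[
y=|v_+|,\quad y'=|v(p')_+|,\quad m=\sum_i(v_i)_+,\quad \gamma=\frac{\varepsilon m}{1+\varepsilon m},\quad d=p'-p,\quad \Delta=v(p')-v.
\]
If $y=0$, then $p$ is optimal and the iteration stays there, so we may assume $y>0$. We have $\varepsilon v_+=d+\varepsilon mp'$. Since $\langle p,v\rangle=\langle p',v(p')\rangle=0$, we also have $\langle p',\Delta\rangle=-\varepsilon y^2/(1+\varepsilon m)$. Thus $\langle v_+,\Delta\rangle=\langle d,\Delta\rangle/\varepsilon-\gamma y^2$. Expanding $y'^2\le|v_++\Delta|^2$ gives
\begin{equation}
\label{descent}
y'^2\le(1-2\gamma)y^2+|\Delta|^2+\frac2\varepsilon\langle d,\Delta\rangle .
\end{equation}
The vector $\Delta$ is the average of $Jd$ along the segment from $p$ to $p'$, so $\langle d,\Delta\rangle\le0$ by Theorem \ref{derivative}. The difficulty is that the gain $\gamma y^2$ is cubic in $y$ while the error $|\Delta|^2$ may be quadratic. The last term has to pay for the error, a property known in optimization as cocoercivity.

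Our first result reduces this to an inequality in which $p$ does not appear. Call a list of $n-2$ unlabelled guesses a \emph{placement}. Given a placement and a vector $d$ with sum zero, let $Y$ be the best guess of the placement, and average over the target and all labels to define
\[
w_i=\E\big[\mathbf 1\{(i,\theta)\text{ beats }Y\}\,h(r,i,\theta)\big],\qquad W=\E\,h(r,Y)^2 .
\]

\begin{theorem}
\label{criterion}
Suppose that $|w|^2\le KW$ for every placement and every $d$ with sum zero. If $0<\varepsilon\le1/(n(n-1)K)$, then from any start the iterates $p_t$ of \eqref{iteration} satisfy, for $t\ge1$,
\begin{equation}
\label{rates}
|v(p_t)_+|\le\frac1{\varepsilon t}\qquad\text{and}\qquad|v(p_t)_+|^2\le\frac{n-1}{2\varepsilon t}.
\end{equation}
\end{theorem}

\begin{proof}
Averaging over placements drawn from any strategy, Theorem \ref{derivative} and Jensen's inequality give $|Jd|^2\le-2n(n-1)K\langle d,Jd\rangle$. Averaging along the segment gives $|\Delta|^2\le-(2/\varepsilon)\langle d,\Delta\rangle$. Since $1-2\gamma\le(1+\varepsilon m)^{-2}$, inequality \eqref{descent} yields $y'\le y/(1+\varepsilon m)$. Now $m\ge y$, so $1/y$ increases by at least $\varepsilon$ at each step. Also $m\ge y^2/(n-1)$, so $1/y^2$ increases by at least $2\varepsilon/(n-1)$.
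\end{proof}

The hypothesis fails in many games, because a single placement sees only part of $d$. In general we use the placements that occur at an optimal strategy, and we bound the unseen part of $d$ separately.

\begin{theorem}
\label{allfinite}
For every finite guessing game with $n\ge3$ there is an $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and any start,
\[
|v(p_t)_+|\le\frac3{\varepsilon t}\qquad(t\ge1).
\]
Hence every limit point of $p_t$ is optimal, and $p_t$ converges if the optimal strategy is unique.
\end{theorem}

\begin{proof}
Fix an optimal strategy $q$. The letter $C$ stands for constants that depend only on the game and $q$. We have $\gamma\le C\varepsilon y$, and we take $\varepsilon_0$ so small that always $\gamma\le1/2$ and $\varepsilon y\le3$. We claim that
\begin{equation}
\label{claim}
|\Delta|^2\le-C\langle d,\Delta\rangle+C\gamma^2y .
\end{equation}

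Call a tier \emph{heavy} if it has positive mass under $q$, and \emph{light} otherwise. By \eqref{mono}, $D(q,p)\le\langle q,v\rangle\le y$, so Theorem \ref{compare} gives $|p(Z)-q(Z)|\le C\sqrt y$ for every tier $Z$ of every target. Choose $y_0>0$ so that $y\le y_0$ implies $p(Z)\ge q(Z)/2$ for all heavy tiers. Since $d=\gamma(v_+/m-p)$, we have $|\Delta|\le C\gamma$, which proves \eqref{claim} when $y>y_0$.

Suppose $y\le y_0$, and take any strategy on the segment from $p$ to $p'$. It gives mass at least $q(Z)/4$ to each heavy tier $Z$. So with probability bounded below, all $n-2$ guesses in Theorem \ref{derivative} lie in $Z$, and then the label of $Y$ has density $(n-2)\theta^{n-3}$. As $h$ is affine on $Z$, it follows that
\[
h^2\le-C\langle d,Jd\rangle\quad\text{on every heavy tier}.
\]
This also bounds the values $h_0$ and $h_1$ of $h$ at the bottom and top of any maximal run of light tiers. The run has $p$-mass at most $C\sqrt y$, and $d\ge-\gamma p$. So throughout the run
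\[
h_0-C\gamma\sqrt y\le h\le h_1+C\gamma\sqrt y .
\]
Therefore $|Jd|^2\le C\max h^2\le-C\langle d,Jd\rangle+C\gamma^2y$. Averaging along the segment proves \eqref{claim}.

Since $\gamma^2y\le C\varepsilon\gamma y^2$, inequalities \eqref{descent} and \eqref{claim} give, for small enough $\varepsilon_0$,
\[
y'^2\le(1-\gamma)y^2\le\frac{y^2}{1+\varepsilon y}.
\]
Finally $\sqrt{1+\varepsilon y}\ge1+\varepsilon y/3$, so $1/y$ increases by at least $\varepsilon/3$ at each step.
\end{proof}

The theorem is false for two players. Let the target be uniform on the three cyclic rankings of three guesses. Then $v(p)=Ap$, where $A$ is a multiple of the rock-paper-scissors matrix. The iterate $p_t$ is the normalization of $b_t$, where $b_0=p_0$ and $b_{t+1}=b_t+\varepsilon(Ab_t)_+$. The vector $u=Ab$ has sum zero and evolves by $u'=u+\varepsilon Au_+$. Since $\langle u',u_+\rangle=|u_+|^2$, we have $|u'_+|\ge|u_+|$, with equality only if $u'_+=u_+$. If $u\ne0$, then $Au_+$ has a positive entry, so $u_+$ cannot stay constant forever. By homogeneity and compactness, $|u_+|$ grows exponentially. If $v(p_t)_+$ tended to zero, the sum of the entries of $b_t$ would grow subexponentially, and $|v(p_t)_+|$ would be unbounded. So the iteration fails for every $\varepsilon>0$ and every nonuniform start.

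\section{The Price Is Right.}
\label{pir}

Here the guesses are $1,\dots,N$ and the target is uniform on the same set. A guess equal to the target is not too high, and the stakes are returned if everyone is too high. The target $N$ produces no ties, so the optimal strategy is unique.

\begin{theorem}
\label{pirthm}
In the ``Price Is Right'' game with $n\ge3$ players and $N$ guesses, let
\[
0<\varepsilon\le\frac{n-2}{(n-1)(n^2+1)N}.
\]
Then from any start the iterates satisfy \eqref{rates} and converge to the optimal strategy.
\end{theorem}

\begin{proof}
We verify the hypothesis of Theorem \ref{criterion}. Fix a placement and $d$, and let $H_j=d_1+\dots+d_j$ with $H_0=0$. Then
\[
h(r,i,\theta)=
\begin{cases}
H_{i-1}+\theta d_i-H_r&\text{if $i\le r$,}\\
-\theta H_r&\text{if $i>r$.}
\end{cases}
\]
Call a number \emph{occupied} if it occurs in the placement. Cut $\{0,1,\dots,N\}$ into blocks of consecutive integers, starting a new block at each occupied number. There are at least two blocks, so each has at most $N$ elements. On the first block put $e_j=H_j$. On a block beginning with a number $a$ that occurs $k$ times, put
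\[
e_j=H_j-H_a+\frac{d_a}{k+1}.
\]

If $r$ is in the block of $a$, then $Y$ is at $a$ and its label has mean $k/(k+1)$, so $h(r,Y)$ has mean $-e_r$. If $r$ is in the first block, then the whole placement is too high and $h(r,Y)=-\theta e_r$. Here $\theta$ is the largest of $n-2$ labels, so $\E\theta^2=(n-2)/n$. Therefore
\begin{equation}
\label{pirW}
W\ge\frac{n-2}{nN}\,|e|^2 .
\end{equation}

Write $w_i=b_i+c_i$, where $b_i$ comes from the targets $r\ge i$ and $c_i$ from the targets $r<i$. A guess that is too high beats $Y$ only when $r$ is in the first block, and then with probability $\theta^{n-2}$. So $-nNc_i$ is the sum of $e_r$ over the targets $r<i$ in the first block, and
\begin{equation}
\label{cbound}
c_i^2\le\frac{i-1}{n^2N^2}\,|e|^2 .
\end{equation}
A target $r\ge i$ contributes only if it lies in the block of $i$. With sums restricted to that block, we find
\[
Nb_i=
\begin{cases}
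\displaystyle\sum_{r\ge i}\Big(\frac{e_{i-1}+e_i}2-e_r\Big)&\text{if $i$ is unoccupied,}\\[3ex]
\displaystyle\sum_{r\ge i}\Big(\frac{e_i-e_r}{(k+1)(k+2)}-\frac{e_r}{k+2}\Big)&\text{if $i$ occurs $k\ge1$ times.}
\end{cases}
\]
The summand in the second line is $\int_0^1\theta^kh(r,i,\theta)\,d\theta$, simplified using $d_i=(k+1)e_i$.

Within one block, put $Q_j=\sum_{r>j}(e_j-e_r)^2$ and $T=\sum_re_r$. Let $\pi_i=(N-i+1)/N$. The sums for $b_i$ have at most $N\pi_i$ terms, so the Cauchy--Schwarz inequality gives
\[
\frac{b_i^2}{\pi_i}\le\frac{Q_{i-1}+Q_i}{2N}\quad\text{($i$ unoccupied)},\qquad
\frac{b_i^2}{\pi_i}\le\frac{Q_i+T^2}{2N}\quad\text{($i$ occupied)}.
\]
For a block of size $L$, Lagrange's identity says that $\sum_jQ_j+T^2=L\sum_je_j^2$. Since $L\le N$, summing over all blocks gives $\sum_ib_i^2/\pi_i\le|e|^2$.

For $i>1$ we have $w_i^2\le b_i^2/\pi_i+c_i^2/(1-\pi_i)$, while $w_1^2=b_1^2/\pi_1$. Using \eqref{cbound} and then \eqref{pirW},
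\[
|w|^2\le\Big(1+\frac1{n^2}\Big)|e|^2\le\frac{(n^2+1)N}{n(n-2)}\,W .
\]
Theorem \ref{criterion} now gives \eqref{rates}, so every limit point is the optimal strategy.
\end{proof}

For three players the condition is $\varepsilon\le1/(20N)$. When $N=50$ this reads $\varepsilon\le0.001$, so the computation in \cite{MM} is covered.

\section{The Closest Wins.}
\label{closest}

Again the guesses and targets are $1,\dots,N$. A monotone change of variable does not preserve distances, so in this game a nonuniform target cannot be reduced to a uniform one. We allow any target whose probabilities lie between $\alpha/N$ and $\beta/N$, where $0<\alpha\le\beta$. The target $1$ produces no ties, so the optimal strategy is unique.

\begin{theorem}
\label{closethm}
In the ``Closest Wins'' game with $n\ge3$ players, $N$ guesses, and such a target, let
\[
0<\varepsilon\le\frac{\alpha}{30\beta^2n^4N}.
\]
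Then from any start the iterates satisfy \eqref{rates} and converge to the optimal strategy.
\end{theorem}

\begin{proof}
Fix a placement and $d$, and extend $d$ by zero to all integers. For a target $r$, let $\ell_r$ be the distance from $r$ to the nearest occupied number, and put
\[
A_r=\sum_{|j-r|<\ell_r}d_j,\qquad B_r=\sum_{|j-r|\le\ell_r}d_j,\qquad z_r=\max(|A_r|,|B_r|).
\]
A guess at distance $\ell_r$ has $h=-\theta A_r-(1-\theta)B_r$. The label of $Y$ is the largest of $k$ labels for some $1\le k\le n-2$, so given $r$ the mean of $h(r,Y)^2$ is
\[
\frac{k(k+1)A_r^2+2kA_rB_r+2B_r^2}{(k+1)(k+2)}.
\]
Minimizing over $A_r$ gives $B_r^2/(k+1)^2$, and minimizing over $B_r$ gives $kA_r^2/(2k+2)$. Hence
\begin{equation}
\label{closeW}
W\ge\frac{\alpha}{(n-1)^2N}\,|z|^2 .
\end{equation}

Let $M_j=\sum_{i<j}d_i+d_j/2$. The unoccupied integers form maximal intervals, which we call gaps. For each gap choose an occupied number $a$ adjacent to it. Let $U$ be the set of integers $j$ such that $|j-r|<\ell_r$ for some target $r$. For $j\in U$ put $u_j=M_j-M_a$, where $a$ was chosen for the gap containing $j$. Put $u_j=0$ for $j\notin U$.

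We first bound $u$ in terms of $z$. Let $j\in U$ and suppose $a<j$, the other case being its mirror image. Let $f=\lfloor(a+j)/2\rfloor$ and $g=\lceil(a+j)/2\rceil$. If the gap ends at an occupied number $b$, then $g\le(a+b)/2$. If the gap is unbounded, then $j<2N-a$ and so $g\le N$. In either case $f$ and $g$ are targets, and $a$ is a nearest occupied number to both. Directly from the definitions,
\[
u_j=\frac{B_f+A_g}2,\qquad d_j=\pm(B_f-A_g-B_a),
\]
where the sign depends on the parity of $j-a$. So $|d_j|\le3|z|$ and $u_j^2\le(z_f^2+z_g^2)/2$. When we sum the last inequality over $j$, an unoccupied target is used only by its own gap, with total weight at most $2$. An occupied target is used only by its two neighbors, with total weight at most $1$. Thus $|u|^2\le2|z|^2$.

Now consider the contribution of a target $r$ to $w_i$, before it is multiplied by the probability of $r$. It is zero if $|i-r|>\ell_r$, and its absolute value is at most $z_r$ if $|i-r|=\ell_r$. If $|i-r|<\ell_r$, then $i$ certainly beats $Y$, and $i$ and $2r-i$ are elements of $U$ in the same gap. In that case the contribution is $-d_i/2$ when $r=i$, and otherwise it is
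\[
\pm(M_i-M_{2r-i})=\pm(u_i-u_{2r-i}).
\]
Summing over the $N$ targets and using the Cauchy--Schwarz inequality,
\[
|w_i|\le\beta|u_i|+\frac{\beta}{\sqrt N}\Big(|u|+|z|+\frac32|z|\Big).
\]
Hence $|w|\le\beta(2\sqrt2+5/2)|z|$, and so $|w|^2\le30\beta^2|z|^2$. By \eqref{closeW}, Theorem \ref{criterion} applies with $K=30\beta^2(n-1)^2N/\alpha$.
\end{proof}

\section{Approximating the Continuous Games.}
\label{approx}

We now let the guesses range over $[0,1]$. The target is uniform in ``The Price Is Right,'' and it has a density between $\alpha>0$ and $\beta$ in ``The Closest Wins.'' The discrete version has guesses $i/N$ and target $\lceil Nr\rceil/N$. When $\varepsilon$ is proportional to $1/N$, the second bound in \eqref{rates} controls the mean square of $v_+$ independently of $N$. This lets us refine the grid and lengthen the computation at unrelated speeds.

\begin{theorem}
\label{limit}
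Consider either continuous game with $n\ge3$. Run \eqref{iteration} for $t$ steps on the grid of size $N$, from any start, with a step $\varepsilon$ allowed by Theorem \ref{pirthm} or Theorem \ref{closethm}. If $N\to\infty$ and $\varepsilon Nt\to\infty$, then the cumulative distribution function of $p_t$ converges uniformly to that of the unique optimal strategy of the continuous game. In particular, when $\varepsilon N$ is fixed, it is enough that $N$ and $t$ both tend to infinity.
\end{theorem}

\begin{proof}
Pass to a subsequence along which the strategies converge weakly to some $\mu$, and let $x$ not be an atom of $\mu$. If the opponents draw from $\mu$, then almost surely none of them guesses $x$, and the target is neither a guess nor a midpoint of two guesses. Near such a configuration the share of the player at $x$ is constant. It follows that $v_\mu$ is continuous at $x$ and, for $x>0$, that the discrete payoff to the guess $\lceil Nx\rceil/N$ tends to $v_\mu(x)$. By Fatou's lemma and \eqref{rates},
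\[
\int_0^1\big(v_\mu(x)_+\big)^2\,dx\le\liminf\frac{|v(p_t)_+|^2}N\le\lim\frac{n-1}{2\varepsilon Nt}=0 .
\]
So $v_\mu\le0$ at every point that is not an atom.

Next let $z\in(0,1)$ be an atom. As $x$ tends to $z$ from the two sides, $S_\mu(r,x,\theta)$ tends to the distinct values $S_\mu(r,z,0)$ and $S_\mu(r,z,1)$, in some order. This holds for $r\ne z$ in ``The Closest Wins'' and for $r>z$ in ``The Price Is Right.'' For $r<z$ in the latter game, the rank is constant near $z$. Since $s^{n-1}$ is strictly convex,
\[
v_\mu(z)<\tfrac12\big(v_\mu(z-)+v_\mu(z+)\big)\le0 .
\]
An atom at $0$ has $v_\mu(0)<v_\mu(0+)\le0$ in both games, and an atom at $1$ in ``The Closest Wins'' is handled in the same way. In ``The Price Is Right,'' $v_\mu(1)=\E\,\mu((r,1])^{n-1}-1$. This is negative unless $\mu$ is concentrated at $1$, which would give $v_\mu(0)=n-1>0$. Thus $v_\mu\le0$ everywhere, with strict inequality at atoms. So $\mu$ is optimal, and it has no atoms because $\int v_\mu\,d\mu=0$.

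If $\nu$ is also optimal, then $\kappa_r=0$ for almost every $r$ by \eqref{mono}. In ``The Price Is Right'' the set $(r,1]$ is a sublevel set of the score. In ``The Closest Wins'' the set $[0,x]$ is one whenever $r>(1+x)/2$. In both games we conclude that $\nu=\mu$. So all subsequential limits agree, and convergence to a continuous distribution function is uniform.
\end{proof}

\section{Copying the Winner.}
\label{copy}

The admissible step in Theorem \ref{allfinite} depends on the game. This dependence disappears if the adjustment of each guess is proportional to its current probability. Imagine a large population that plays in random groups of $n$. After each round a fraction $\eta\in(0,1]$ of the population adopts the guess that won in its group. The winning guess has distribution $(1+v_\mu)\mu$, so
\begin{equation}
\label{replicator}
\mu_{t+1}=(1+\eta\,v_{\mu_t})\,\mu_t .
\end{equation}
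This is a discrete replicator equation. Imitation of winners was studied for plurality elections in \cite{TNUK}. As is customary for replicator equations \cite{HSig}, we measure progress by the relative entropy $\KL(\nu\|\mu)=\int\log(d\nu/d\mu)\,d\nu$. We call a strategy \emph{stable} if orbits that start sufficiently near it remain in any prescribed neighborhood of it.

\begin{theorem}
\label{copythm}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] Let $0<\eta\le1-\frac1{n-1}-\frac1n$. There is a constant $C$, depending only on $n$ and $\eta$, such that in every guessing game and for every optimal strategy $\nu$,
\[
\sum_{t\ge0}\rho(\mu_t,\nu)^n\le C\,\KL(\nu\|\mu_0).
\]
If the right side is finite, then $\sup_xv_{\mu_t}(x)\to0$. If $X$ is finite and $\mu_0$ has full support, then $\mu_t$ converges to an optimal strategy.
\item[(b)] Let $0<\eta<1-\frac1{n-1}$. In every finite guessing game each optimal strategy is stable, and orbits that start near it converge to an optimal strategy.
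\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta=1-\eta$ and
\[
g(R)=\log(\delta+\eta R^{n-1})-\eta(n-1)(R-1).
\]
Let $\nu$ be optimal with $\KL(\nu\|\mu)<\infty$, and let $\mu'$ be the successor of $\mu$. For $\nu$-almost every $x$ we have $v_\nu(x)=0$, which says that $nS_\nu^{n-1}$ is a probability density in $(r,\theta)$. With $R=S_\mu/S_\nu$, Jensen's inequality gives
\[
\log(1+\eta v_\mu(x))\ge\E\big[nS_\nu^{n-1}\log(\delta+\eta R^{n-1})\big].
\]
Integrate against $\nu$ and write the logarithm on the right as $g(R)+\eta(n-1)(R-1)$. By \eqref{linear}, the linear term contributes $-\eta\int v_\nu\,d\mu\ge0$. Therefore
\begin{equation}
\label{entropy}
\KL(\nu\|\mu)-\KL(\nu\|\mu')\ge\E\int_0^1ns^{n-1}\,g\big(F_r(s)/s\big)\,ds .
\end{equation}

We need the shape of $g$. Its derivative is
\[
g'(R)=\eta(n-1)\Big(\frac{R^{n-2}}{\delta+\eta R^{n-1}}-1\Big),
\]
which has the sign of $u-\eta-\delta u^{n-1}$ at $u=1/R$. This strictly concave function of $u$ is negative at $0$ and vanishes at $1$, where its slope is $1-\delta(n-1)<0$. So for some $R_1>1$, the function $g$ decreases on $[0,1]$, increases on $[1,R_1]$, and decreases afterward. Since $g(1)=g'(1)=0$ and $g''(1)>0$, for all small $c>0$ the function
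\[
\tilde g(R)=g(R)-c(R-1)^2
\]
is nonnegative on $[0,R_1]$. For large $R$ it is negative.

For (a) we show that the monotonicity of $F_r$ makes the large values of $R$ harmless. Let $I(b)=\int_1^bg'(R)R^{-n}\,dR$. Substituting $u=1/R$ and applying Jensen's inequality with the density $nu^{n-1}$,
\[
\frac{I(\infty)}{\eta(n-1)}=\int_0^1\frac{u^{n-1}\,du}{\eta+\delta u^{n-1}}-\frac1{n-1}
>\frac1{n\big(1-\delta\frac{n-1}{2n-1}\big)}-\frac1{n-1}\ge0 .
\]
The last inequality is exactly the assumption $\delta\ge\frac1{n-1}+\frac1n$. Thus $I$ is of order $(b-1)^2$ near $1$, increases until $R_1$, and then decreases to a positive limit. On the other hand, $\int_1^b2(R-1)R^{-n}\,dR$ is at most $(b-1)^2$, and it is bounded because $n\ge3$. So we can choose $c=c(n,\eta)>0$ such that also
\begin{equation}
\label{partial}
\int_1^b\tilde g'(R)R^{-n}\,dR\ge0\qquad\text{for }1\le b\le\infty .
\end{equation}

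Fix $r$, give $s$ the density $ns^{n-1}$, and let $R=F_r(s)/s$. Suppose $1\le b'<b$ and $F_r(s)>bs$. Then $s'=(b/b')s$ satisfies $s'<1$ and $F_r(s')\ge F_r(s)>b's'$. This dilation multiplies probabilities by $(b/b')^n$, so the function $\phi(b)=b^n\Pr(R>b)$ is nonincreasing on $[1,\infty)$. It is therefore a mixture of indicator functions of intervals with left endpoint $1$, and \eqref{partial} gives
\[
\int_{\{R>1\}}ns^{n-1}\tilde g(R)\,ds=\int_1^\infty\tilde g'(b)\,b^{-n}\phi(b)\,db\ge0 .
\]
Since $\tilde g\ge0$ on $[0,1]$, the right side of \eqref{entropy} is at least $cnD(\nu,\mu)$. Summing over $t$ and using \eqref{mono} proves the inequality in (a). The convergence of payoffs follows from \eqref{lip}.

For (b), let $X$ be finite and put $\kappa=\max_r\kappa_r$. Constants may now depend on the game and on $\nu$. We have $|F_r(s)-s|\le\kappa$, so $R>R_1$ only when $s<\kappa/(R_1-1)$. For $R>R_1$ we have $\tilde g(R)\ge-C(R-1)^2$. Hence the right side of \eqref{entropy} is at least
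\[
cnD(\nu,\mu)-C\int_0^{C\kappa}s^{n-3}\kappa^2\,ds\ \ge\ cnD(\nu,\mu)-C\kappa^n .
\]
By Theorem \ref{compare}, $\kappa^2\le CD(\nu,\mu)$. So near $\nu$ the relative entropy drops by at least a fixed multiple of $\kappa^2$. Its sublevel sets form a base of neighborhoods of $\nu$. Therefore $\nu$ is stable, and $\rho(\mu_t,\nu)\to0$ on nearby orbits.

Finally, in a finite game, any orbit with $\rho(\mu_t,\nu)\to0$ has a limit point, which is optimal by \eqref{lip}. That point is stable, so the orbit converges to it. This completes both (a) and (b).
\end{proof}

With $N$ guesses and a uniform start, the relative entropy in (a) is at most $\log N$. The theorem also applies without a grid. For instance, the uniform distribution on $[1/4,3/4]$ is optimal in the three person ``Closest Wins'' game with a uniform target \cite{Shaked,MM}, and its relative entropy with respect to the uniform start is $\log2$.

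The threshold in (b) cannot be raised. In particular, convergence can fail if everyone copies the winner.

\begin{theorem}
\label{sharp}
Let $n\ge3$ and $1-\frac1{n-1}<\eta\le1$. There is a finite guessing game with a unique optimal strategy in which \eqref{replicator} fails to converge from Lebesgue almost every start.
\end{theorem}

\begin{proof}
For a measurable function $z$ from $[0,1]$ to the unit circle with $\int_0^1z=0$, put
\[
h(s)=\int_0^sz,\qquad\lambda=n(n-1)\int_0^1s^{n-2}h(s)\overline{z(s)}\,ds .
\]
Integration by parts gives $\operatorname{Re}\lambda=-\frac12n(n-1)(n-2)\int_0^1s^{n-3}|h|^2\,ds$. We first find a uniformly distributed $z$ with $|1+\eta\lambda|>1$ by making $h$ follow a logarithmic spiral.

Let $\omega$ be large. If $s$ is uniform on $[0,1]$, then $-\omega\log s$ modulo $2\pi$ has density proportional to $e^{-\varphi/\omega}$ for $\varphi\in[0,2\pi)$. So the law of $s^{i\omega}$ is at most $1/L$ times the uniform law, where $L=1-O(1/\omega)$. Put $z(s)=(s/L)^{i\omega}$ on $(0,L]$, and define $z$ on $(L,1]$ so that it is uniformly distributed overall. Then $h(s)=sz(s)/(1+i\omega)$ on $(0,L]$ and $|h|\le1-L$ on $(L,1]$. It follows that
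\[
|\lambda|^2=\frac{(n-1)^2}{\omega^2}+O(\omega^{-3}),\qquad
\operatorname{Re}\lambda=-\frac{(n-1)(n-2)}{2\omega^2}+O(\omega^{-3}),
\]
and hence
\[
|1+\eta\lambda|^2=1+\frac{\eta(n-1)\big(\eta(n-1)-(n-2)\big)}{\omega^2}+O(\omega^{-3}).
\]
Fix $\omega$ so large that this exceeds $1$.

Next approximate the argument of $z$, taken in $[0,2\pi)$, in $L^1$ by a function that is constant on $N$ equal intervals. Sort its $N$ values and replace the $j$th by $2\pi j/N$. Monotone rearrangement is a contraction in $L^1$, so the new function is still a good approximation. Since $\lambda$ is continuous in $L^1$, we may assume that $z$ is a step function whose successive values $z_1,\dots,z_N$ list the $N$th roots of unity.

Let $X$ be this set of roots, let $r$ be uniform on $X$, and let the guess $rz_j$ have score $j$. The uniform strategy $q$ is optimal by symmetry, and it is the only optimal strategy because there are no ties. Take the complex vector $d_x=x/N$. If $x=rz_j$ and $s=(j-1+\theta)/N$, then $S_q=s$ and $S_d=rh(s)=x\overline{z(s)}h(s)$. So $(Jd)_x=\lambda x$, and the derivative of the map \eqref{replicator} at $q$ has the eigenvalue $1+\eta\lambda$.

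An orbit with full support keeps full support. It can converge only to $q$, since otherwise the probability of a guess with positive limiting payoff would grow geometrically. In a suitable norm, the cone in which the unstable component dominates is preserved and expanded by the map near $q$. So two points whose orbits remain near $q$ forever cannot differ by a nonzero vector of this cone. Such points lie on a Lipschitz graph of positive codimension, which has measure zero.

It remains to see that preimages of null sets are null. The map is polynomial, so it suffices to check that its Jacobian determinant on the simplex is not identically zero. At the strategy concentrated on $x$, in the coordinates $p_{x'}$ with $x'\ne x$, the derivative is diagonal with entries $1+\eta v(x')$. These are positive, because every guess is best for some target.
\end{proof}

Two questions about the step remain open. We have not shown that the order $1/N$ in Theorems \ref{pirthm} and \ref{closethm} is necessary, and we do not know whether \eqref{replicator} converges globally when $1-\frac1{n-1}-\frac1n<\eta\le1-\frac1{n-1}$.

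\begin{thebibliography}{99}

\bibitem{BvN} G. W. Brown and J. von Neumann, Solutions of games by differential equations, in \emph{Contributions to the Theory of Games I}, Princeton University Press, 1950, 73--79.

\bibitem{CZ} Y. Cai and W. Zheng, Asymptotic universal alignment: a new alignment framework via test-time scaling, arXiv:2601.08777.

\bibitem{CRTW} M. Charikar, P. Ramakrishnan, Z. Tan, and K. Wang, Metric distortion for tournament voting and beyond, arXiv:2505.13630.

\bibitem{Ewerhart} C. Ewerhart, Mixed equilibrium in a pure location game: the case of $n\ge4$ firms, \emph{B.E. J. Theor. Econ.} \textbf{15} (2015) 457--472.

\bibitem{HS} J. Hofbauer and W. H. Sandholm, Stable games and their dynamics, \emph{J. Econom. Theory} \textbf{144} (2009) 1665--1693.

\bibitem{HSig} J. Hofbauer and K. Sigmund, \emph{Evolutionary Games and Population Dynamics}, Cambridge University Press, 1998.

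\bibitem{LL} B. Laslier and J.-F. Laslier, Reinforcement learning from comparisons: three alternatives is enough, two is not, arXiv:1301.5734.

\bibitem{MM} A. Mendes and K. E. Morrison, Guessing games, arXiv:1401.2493.

\bibitem{Nash} J. Nash, Non-cooperative games, \emph{Ann. of Math.} \textbf{54} (1951) 286--295.

\bibitem{OP} M. J. Osborne and C. Pitchik, The nature of equilibrium in a location model, \emph{Internat. Econom. Rev.} \textbf{27} (1986) 223--237.

\bibitem{Shaked} A. Shaked, Existence and computation of mixed strategy Nash equilibrium for 3-firms location problem, \emph{J. Industrial Econ.} \textbf{31} (1982) 93--96.

\bibitem{TNUK} K. Tomlinson, T. Namjoshi, J. Ugander, and J. Kleinberg, Replicating electoral success, \emph{Proc. AAAI Conference on Artificial Intelligence}, 2025.

\end{thebibliography}

\end{document}
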